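\documentclass[aps,pra,11pt,tightenlines]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\RE}{Re}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Reg}{\textnormal{Regret}}
\newcommand{\Dist}{\textnormal{Disturbance}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Learning any family of pure quantum states with dimension-free regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lumbreras, Terekhov and Tomamichel learn a pure qubit from $T$ copies by projective measurements whose regret, and hence cumulative disturbance, is $O(\log^2T)$. The known extensions to larger systems have regret exponential in the number of qubits. We show that, if each copy is measured in a complete basis, the dimension can be replaced by the metric entropy of an arbitrary family containing the state. This gives regret $O(n^2)$ for $n$-qubit stabilizer states, and $\mathrm{poly}(n)\log T$ for matrix product states and circuits of polynomial size. For all pure states in dimension $d$ we obtain the optimal regret $\Theta(d\log(1+T/d))$ together with the optimal infidelity $O(d/T)$. For every family we prove a converse that matches up to a factor $O(\log d+\log\log T)$ and an additive constant, even for collective measurements.
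\end{abstract}

\maketitle

\section{Introduction}

Suppose that a source emits copies of an unknown pure state $\psi$, and that we must learn $\psi$ while leaving most copies intact for another task. In round $t$ we choose a guess $a_t$ and measure the next copy in an orthonormal basis containing it. If the outcome is $a_t$ and the guess was good, the copy has hardly changed. We call any other outcome a failure. The sum of the failure probabilities is
\begin{equation}\label{eq:regret}
\Reg(T)=\sum_{t=1}^T\big(1-|\langle a_t|\psi\rangle|^2\big),
\end{equation}
and the cumulative disturbance is at most twice this quantity.

Working in the bandit framework of~\cite{LHT}, Lumbreras, Terekhov and Tomamichel~\cite{LTT} gave a qubit protocol with regret $O(\log^2T)$ whose estimate at time $t$ has infidelity $O(\log(T)/t)$. They also proved a lower bound $\Omega(d\log(T/d))$ in dimension $d$, by an argument that applies to all measurements. Lumbreras and Tomamichel~\cite{LT} later achieved $O(d^3\log^2T)$ with the two-outcome test that accepts or rejects $a_t$. A resolution of the dimension dependence for that test is reported in~\cite{LAIF}, including a lower bound $\Omega(d^2/t)$ on the infidelity. In the related problem of bandit principal component analysis, a small-loss bound of Kot\l owski and Neu~\cite{KN} gives $O(d^3\log T)$ when the best action has no loss. A single logarithm at fixed $d$ is therefore not the novelty here. Our concern is that all these bounds are exponential in the number of qubits, even for states with a short description.

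\textbf{Challenges.} For a qubit, the two-outcome test is already a basis measurement. For $d>2$ it lumps all failures together, and this forces exponential regret even for product states (Proposition~\ref{prop:two}). We therefore extend the qubit problem by recording which failure occurred. This is more feedback than the $d$-dimensional bandit of~\cite{LTT,LT} provides. It changes neither the probability of success nor the state left after a success.

Random bases distinguish pure states in any dimension~\cite{Sen}, and covering arguments then give small sample complexity for structured families~\cite{Zhao}. But a random basis destroys the copy. Using such bases first and committing to an estimate afterwards only gives a regret bound $O(\sqrt{T\log N})$ for $N$ candidates. To do better, the information must come from the rare failures of good guesses.

\begin{itemize}
\item \textbf{Question 1.} \emph{Is the regret controlled by the size of the family of possible states, whatever the dimension?}
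\item \textbf{Question 2.} \emph{Can single-copy projective measurements attain the lower bound $\Omega(d\log(T/d))$?}
\end{itemize}

\section{Main results}

Both questions have a positive answer. Write $D(\psi,\phi)=1-|\langle\psi|\phi\rangle|^2$, and let $\cC$ be a nonempty closed set of pure states. Let $N(\epsilon)$ be the least size of a subset of $\cC$ that approximates every element of $\cC$ to infidelity at most $\epsilon$. Define
\begin{equation}
\Gamma_T(\cC)=\inf_{\epsilon>0}\big\{\log N(\epsilon)+T\epsilon\big\}.
\end{equation}
This balance is familiar from classical density estimation~\cite{YB}.

\begin{theorem}\label{th:main}
There is a universal constant $C$ with the following property. For every $d\ge2$ and every $\cC$, there is a policy that measures each copy in a basis containing a guess $a_t\in\cC$, does not know $T$, and outputs estimates $\hat\psi_T$ such that, for all $\psi\in\cC$ and all $T$,
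\begin{equation}
\EX[\Reg(T)]\le C\big(\Gamma_T(\cC)+1\big),\qquad
\EX[D(\hat\psi_T,\psi)]\le \frac{C\big(\Gamma_T(\cC)+1\big)}{T}.
\end{equation}
For any $\delta\in(0,1)$, with probability at least $1-\delta$ both bounds hold without expectations for all $T$ at once, with $1$ replaced by $\log(2/\delta)$.
\end{theorem}

The policy also tolerates noise. If the $t$-th copy is replaced by an arbitrary state $\rho_t$, the bound on the summed failure probabilities grows by $O(\sum_t(1-\langle\psi|\rho_t|\psi\rangle))$. The theorem has the following special cases.

\begin{center}
\begin{tabular}{lll}
\hline
Family & Theorem~\ref{th:main} & Any policy with two-outcome tests\\
\hline
All states in dimension $d$ & $O(d\log(1+T/d))$\quad{} & see~\cite{LT,LAIF}\\
Product states of $n$ qubits & $O(n\log(1+T))$ & $\Omega(\min\{T,2^n\})$\\
Stabilizer states & $O(n^2)$ & $\Omega(\min\{T,2^n\})$\\
Circuits of $s\ge n$ two-qubit gates & $O(s\log(sT))$ & $\Omega(\min\{T,2^n\})$\\
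Matrix product states, bond dimension $\chi$\quad{} & $O(n\chi^2\log(nT))$ & $\Omega(\min\{T,2^n\})$\\
\hline
\end{tabular}
\end{center}

The policy maintains a distribution over candidate states and repeats two steps.
\begin{enumerate}
\item \textbf{Exploration-exploitation.} Draw $a_t$ from the current distribution, as in Thompson sampling~\cite{Thompson}, and complete it to a basis uniformly at random.
\item \textbf{Estimation.} Reweight the candidates according to how well they predicted the outcome.
\end{enumerate}
Bounding regret by information gained is a standard method~\cite{RVR,FKQR}, and posterior-based tomography appears in~\cite{HH}. Our reweighting uses a bounded substitute for the log-likelihood ratio, an idea from robust estimation~\cite{BB}, with the test statistic of~\cite{Suresh}.

The new ingredient is Theorem~\ref{th:key}. It shows that the first step gains information proportional to its regret, with a universal constant, for every distribution of candidates. This is false for individual candidates: if three qubit states form an equilateral triangle, measuring along one cannot distinguish the other two. We use a positive semidefinite kernel to show that such triangles cannot be typical, in the spirit of the linear programming bound for spherical codes~\cite{DGS}.

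The entropy is also nearly necessary.

\begin{theorem}\label{th:lower}
For every $\cC$, every $T\ge2$ and every policy, even one that obtains each guess from a collective measurement of all earlier copies,
\begin{equation}
\sup_{\psi\in\cC}\EX[\Reg(T)]\ge\frac{\Gamma_T(\cC)-4}{4\log\big(d\log_2(4T)\big)}.
\end{equation}
\end{theorem}

The factor $\log d$ cannot be removed in general. If $\cC$ is an orthonormal basis, one measurement identifies the state, although $\Gamma_T=\min\{T,\log d\}$. In two important cases we determine the minimax regret up to universal constants. For all pure states it is $\Theta(d\log(1+T/d))$, and it is attained with infidelity $O(d/T)$ (Corollary~\ref{cor:haar}). For any compact smooth $k$-dimensional family it is $\Theta(k\log T)$ as $T\to\infty$ (Proposition~\ref{prop:smooth}).

There is also a Bayesian version. For every prior $\pi$, the optimal average regret is the von Neumann entropy of $\int\psi^{\otimes T}d\pi(\psi)$, up to the same logarithmic factor and an additive constant (Theorems~\ref{th:bayes} and~\ref{th:entropy}).

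\subsection{Outlook and open problems}

These results concern copies and disturbance. We do not claim that the weights or the random bases can be implemented efficiently, and our constants are large. Efficient versions for stabilizer or matrix product states would be useful. It also remains open to find a quantity that determines the regret of every family up to a constant factor.

\section{The model}

\subsection{Notation}

We use the same letter for a pure state, its projector and a representing unit vector. Logarithms are natural unless a base is shown. The function $\sqrt{D}$ is the operator-norm distance between projectors, so
\begin{equation}\label{eq:triangle}
D(\psi,\phi)\le2D(\psi,a)+2D(a,\phi).
\end{equation}
For probability vectors $p,q$ put
\[
\Delta(p,q)=\sum_j\frac{(p_j-q_j)^2}{p_j+q_j},\qquad
H(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2,
\]
with $0/0=0$ throughout. Then $\Delta\le2H$, and $H$ is at most the relative entropy. We write $S$ for the von Neumann entropy and, for a distribution $\pi$ on pure states,
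\[
S_n(\pi)=S\Big(\int\psi^{\otimes n}\,d\pi(\psi)\Big).
\]
We use three standard quantum facts~\cite{Wilde}. A measurement does not decrease fidelity. Measuring $A$ does not decrease the conditional entropy $S(B|A)$. The mutual information between $\psi\sim\pi$ and the outcome of any measurement on $n$ copies is at most $S_n(\pi)$ (Holevo's bound). We also use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

\subsection{Cumulative disturbance and regret}

\begin{definition}
In each round a policy chooses a guess $a_t$ and a projective measurement $\{P_j\}$, using past outcomes and private randomness. It applies the measurement to a fresh copy. Unless stated otherwise, all $P_j$ have rank one and $P_0=a_t$. Its regret is~\eqref{eq:regret}.
\end{definition}

Outcome $j$ occurs with probability $p_j=\Tr(P_j\psi)$ and leaves the state $P_j\psi P_j/p_j$, whose fidelity with $\psi$ is $p_j$. The disturbance of the round, meaning the mean infidelity of the state left behind, is therefore
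\begin{equation}\label{eq:dist}
1-\sum_jp_j^2\le2(1-p_0).
\end{equation}
Its sum over the rounds is $\Dist(T)$, which is at most $2\Reg(T)$ when $P_0=a_t$.

As an estimate we take a top eigenvector $\hat\psi_T$ of $\sum_{t\le T}a_t$. It minimizes $\sum_tD(\cdot,a_t)$, so~\eqref{eq:triangle} gives
\begin{equation}\label{eq:estimate}
T\,D(\hat\psi_T,\psi)\le2\sum_{t\le T}\big(D(\hat\psi_T,a_t)+D(a_t,\psi)\big)\le4\Reg(T).
\end{equation}

\subsection{Imperfect sources}

Our general upper bound allows the source to emit any density matrix $\rho_t$ in round $t$. This state may depend on earlier rounds, but not on the learner's fresh randomness. We write $\EX_t$ for expectation given the earlier rounds and $\rho_t$, and set
\[
\ell_t(\phi)=1-\Tr(\rho_t\phi),\qquad L_T(\phi)=\sum_{t\le T}\ell_t(\phi).
\]
If $\rho_t=\psi$ for all $t$, then $\sum_t\ell_t(a_t)$ is the regret. Since $\sqrt{\ell_t(\phi)}$ is the Hilbert--Schmidt norm of $(I-\phi)\sqrt{\rho_t}$, the triangle inequality gives
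\begin{equation}\label{eq:loss}
\ell_t(a)\le2\ell_t(\phi)+2D(a,\phi).
\end{equation}

\section{Algorithm for an arbitrary prior}

\subsection{Information carried by a failure}

For pure states $a,\psi,\phi$ define
\begin{equation}
J_a(\psi,\phi)=(d-1)\,\EX_b\frac{\big(|\langle b|\psi\rangle|^2-|\langle b|\phi\rangle|^2\big)^2}{|\langle b|\psi\rangle|^2+|\langle b|\phi\rangle|^2},
\end{equation}
where $b$ is a uniformly random unit vector orthogonal to $a$. When $a$ is completed to a random basis, this is the mean contribution of the failure outcomes to $\Delta$. Let $G\ge0$ be the determinant of the Gram matrix of the vectors $a,\psi,\phi$. It is symmetric in the three states.

\begin{lemma}\label{lem:gram}
With $x=D(a,\phi)$ and $z=D(a,\psi)$,
\[
J_a(\psi,\phi)\ge\frac{(x-z)^2+4G}{4(x+z)}.
\]
\end{lemma}

\begin{proof}
Let $u,v$ be the projections of the vectors $\psi,\phi$ onto $a^\perp$. Then $\|u\|^2=z$, $\|v\|^2=x$ and $G=xz-|\langle u|v\rangle|^2$. The function averaged in $J_a$ is homogeneous of degree two in $b$. We may thus replace $\sqrt{d-1}\,b$ by a standard complex Gaussian vector $\omega$ in $a^\perp$. With
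\[
X=|\langle\omega|u\rangle|^2-|\langle\omega|v\rangle|^2,\qquad
Y=|\langle\omega|u\rangle|^2+|\langle\omega|v\rangle|^2,
\]
Cauchy--Schwarz gives $J_a=\EX[X^2/Y]\ge(\EX|X|)^2/(x+z)$.

The operator $|u\rangle\langle u|-|v\rangle\langle v|$ has at most one positive eigenvalue $\nu_+$ and at most one negative eigenvalue $-\nu_-$. Set a missing one to zero. Its trace and the trace of its square give $\nu_+-\nu_-=z-x$ and $\nu_+\nu_-=G$. Moreover, $X$ is distributed as $\nu_+E_1-\nu_-E_2$, where $E_1,E_2$ are independent exponential variables of mean one. Hence
\[
\EX|X|=\frac{\nu_+^2+\nu_-^2}{\nu_++\nu_-}\ge\frac{\nu_++\nu_-}{2}=\frac12\sqrt{(x-z)^2+4G}.\qedhere
\]
\end{proof}

This bound can vanish for three distinct states. Its average, however, controls the infidelity.

\begin{theorem}\label{th:key}
Let $a,\psi$ be drawn independently from the same distribution on pure states, in any dimension. For every pure state $\phi$,
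\begin{equation}
\EX D(a,\phi)\le2^{10}\,\EX J_a(\psi,\phi).
\end{equation}
\end{theorem}

\begin{proof}
Choose phases so that the vectors decompose as $a=\alpha\phi+\xi$ and $\psi=\beta\phi+\zeta$, with $\alpha,\beta\ge0$ and $\xi,\zeta\perp\phi$. We use the same measurable choice for both. Put
\[
x=D(a,\phi)=1-\alpha^2,\quad y=D(\psi,\phi)=1-\beta^2,\quad z=D(a,\psi),\quad w=\langle\xi|\zeta\rangle,
\]
and let $\mu=(x+y)/2$ and $s=x+y-z$. Since $G=xy-|w|^2$ and $z=1-|\alpha\beta+w|^2$, we have
\begin{equation}\label{eq:sG}
s+G=2xy+2\alpha\beta\RE w.
\end{equation}

\emph{A positive semidefinite kernel.} Define
\[
\kappa(a,\psi)=6xy\big(x-\tfrac13\big)\big(y-\tfrac13\big)+8xy\alpha\beta\RE w+2\alpha^2\beta^2\RE(w^2).
\]
This is the real inner product of $F(a)$ and $F(\psi)$, where
\[
F(a)=\Big(\sqrt6\,x\big(x-\tfrac13\big),\ \sqrt8\,x\alpha\,\xi,\ \sqrt2\,\alpha^2\,\xi\otimes\xi\Big).
\]
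Because $|\kappa|\le16xy$, Fubini's theorem applies and gives
\begin{equation}\label{eq:psd}
\EX\frac{\kappa(a,\psi)}{x+y}=\int_0^\infty\big\|\EX[e^{-rx}F(a)]\big\|^2dr\ge0.
\end{equation}

\emph{An upper bound on the kernel.} Square~\eqref{eq:sG} and use
\[
2(\RE w)^2=xy-G+\RE(w^2),\qquad
4xy+2\alpha^2\beta^2=6\big(x-\tfrac13\big)\big(y-\tfrac13\big)+\tfrac43.
\]
The result is
\[
\kappa=(s+G)^2+2\alpha^2\beta^2G-\tfrac43xy=s^2+G\,(2s+G+2\alpha^2\beta^2)-\tfrac43xy.
\]
By~\eqref{eq:sG}, $G\ge0$ and $|w|\le\sqrt{xy}$,
\[
2s+G+2\alpha^2\beta^2\le4xy+4\alpha\beta\sqrt{xy}+2\alpha^2\beta^2\le4(\sqrt{xy}+\alpha\beta)^2\le4.
\]
Next, $s=\mu+(\mu-z)$ implies $s^2\le\frac76\mu^2+7(\mu-z)^2$, and $xy=\mu^2-(x-y)^2/4$. Therefore
\begin{equation}\label{eq:kappa}
\kappa\le-\frac{\mu^2}{6}+7(\mu-z)^2+\frac{(x-y)^2}{3}+4G\le-\frac{\mu^2}6+\frac72M,
\end{equation}
where
\[
M:=(x-z)^2+(y-z)^2+8G=2(\mu-z)^2+\tfrac12(x-y)^2+8G.
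\]

\emph{Symmetrization.} By~\eqref{eq:triangle}, both $x+z$ and $y+z$ are at most $6\mu$. Apply Lemma~\ref{lem:gram} twice and then~\eqref{eq:kappa}:
\[
J_a(\psi,\phi)+J_\psi(a,\phi)\ge\frac{M}{24\mu}\ge\frac{\mu}{504}+\frac{\kappa}{84\mu}.
\]
All terms vanish when $\mu=0$. The two terms on the left have equal means, $\EX\mu=\EX x$, and the last term has nonnegative mean by~\eqref{eq:psd}. Thus $\EX x\le1008\,\EX J_a(\psi,\phi)$.
\end{proof}

\subsection{Algorithm}

We include a parameter $m\in\{1,\dots,d-1\}$ and write $\lambda=m/(d-1)$. The basis measurements of Theorem~\ref{th:main} correspond to $m=d-1$, where $\lambda=1$ and $P_0=a_t$. Smaller $m$ is used only in Corollary~\ref{cor:two}.

\medskip
\noindent\textbf{Algorithm 1.} Start from a prior $\pi_1=\pi$ on pure states. In round $t$:
\begin{enumerate}
\item Draw $a_t\sim\pi_t$, and draw Haar-random orthonormal vectors $b_1,\dots,b_m$ in $a_t^\perp$.
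\item Measure the projectors $P_j=|b_j\rangle\langle b_j|$, $1\le j\le m$, and $P_0=I-\sum_{j\ge1}P_j$. Let $P$ be the projector of the observed outcome.
\item Set $d\pi_{t+1}(\phi)=\big(1+\bar h_t(\phi)/32\big)\,d\pi_t(\phi)$, where
\[
\bar h_t(\phi)=\int\frac{\Tr(P\phi)-\Tr(P\psi)}{\Tr(P\phi)+\Tr(P\psi)}\,d\pi_t(\psi).
\]
\end{enumerate}
The integrand is antisymmetric and lies in $[-1,1]$. Hence $\int\bar h_t\,d\pi_t=0$, and $\pi_{t+1}$ is again a probability distribution.

\subsection{Regret analysis}

\begin{theorem}\label{th:oracle}
Fix any source and any measurable set $A$ with $\pi(A)>0$, and let $L_T(A)=\sup_{\phi\in A}L_T(\phi)$. Algorithm 1 satisfies
\[
\lambda\,\EX\sum_{t\le T}\ell_t(a_t)\le2^{18}\Big(\EX L_T(A)+\log\frac1{\pi(A)}\Big).
\]
With probability at least $1-\delta$, for all $T$,
\[
\lambda\sum_{t\le T}\ell_t(a_t)\le2^{20}\Big(L_T(A)+\log\frac1{\pi(A)}+\log\frac2\delta\Big).
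\]
\end{theorem}

\begin{proof}
Put $\bar\ell_t=\EX_t\ell_t(a_t)$ and $c=2^{-18}\lambda$. We first show that, for every $\phi$,
\begin{equation}\label{eq:step}
\EX_t\frac1{1+\bar h_t(\phi)/32}\le\exp\big(\ell_t(\phi)-c\bar\ell_t\big).
\end{equation}

Fix the measurement and a second state $\psi$. Let $p,q,r$ be the outcome distributions of $\phi,\psi,\rho_t$, respectively. Write $h_j=(p_j-q_j)/(p_j+q_j)$, $\Delta=\Delta(p,q)$ and $H=H(r,p)$. Monotonicity of fidelity gives
\[
H\le2-2\sqrt{1-\ell_t(\phi)}\le2\ell_t(\phi).
\]
Directly from the definition of $h$, we have $\sum_jp_jh_j=\Delta/2$ and $\sum_jp_jh_j^2\le\Delta$. Now use
\[
r_j-p_j=(\sqrt{r_j}-\sqrt{p_j})^2+2\sqrt{p_j}(\sqrt{r_j}-\sqrt{p_j}),\qquad
r_j\le2p_j+2(\sqrt{r_j}-\sqrt{p_j})^2.
\]
Together with $|h_j|\le1$ and Cauchy--Schwarz, these give
\[
\sum_jr_jh_j\ge\frac\Delta2-H-2\sqrt{H\Delta}\ge\frac{3\Delta}8-9H,\qquad
\sum_jr_jh_j^2\le2\Delta+2H.
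\]
Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, it follows that
\begin{equation}\label{eq:pair}
\sum_j\frac{r_j}{1+h_j/32}\le1-\frac{\Delta}{128}+\frac{73}{256}H\le1-\frac\Delta{128}+\frac{73}{128}\ell_t(\phi).
\end{equation}
Average over the measurement and over an independent $\psi\sim\pi_t$. By Jensen's inequality, the average of the left side of~\eqref{eq:pair} is at least the left side of~\eqref{eq:step}. Keeping only the outcomes $j\ge1$ in $\Delta$, and using Theorem~\ref{th:key} and~\eqref{eq:loss}, we find
\[
\EX_t\Delta\ge\lambda\,\EX_tJ_{a_t}(\psi,\phi)\ge2^{-10}\lambda\,\EX_tD(a_t,\phi)\ge2^{-10}\lambda\big(\tfrac12\bar\ell_t-\ell_t(\phi)\big).
\]
This proves~\eqref{eq:step}, because $73/128+2^{-17}<1$.

Let $f_T(\phi)=\prod_{t\le T}(1+\bar h_t(\phi)/32)$ be the density of $\pi_{T+1}$ with respect to $\pi$, and let $Q=\pi(\cdot\,|A)$. By~\eqref{eq:step},
\[
Z_T=\int\frac{\exp\big(c\sum_{t\le T}\bar\ell_t-L_T(\phi)\big)}{f_T(\phi)}\,dQ(\phi)
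\]
is a nonnegative supermartingale with $Z_0=1$. Also,
\[
\int f_T^{-1}dQ\ge\Big(\int f_T\,dQ\Big)^{-1}=\frac{\pi(A)}{\pi_{T+1}(A)}\ge\pi(A).
\]
Consequently
\[
c\sum_{t\le T}\bar\ell_t\le L_T(A)+\log\frac1{\pi(A)}+\log Z_T.
\]
The first claim follows from $\EX\log Z_T\le0$.

For the second claim, note that $e^u\le1+2u$ on $[0,1]$, so $\exp\sum_{t\le T}(\ell_t(a_t)-2\bar\ell_t)$ is also a supermartingale. By Ville's inequality, with probability at least $1-\delta$ neither supermartingale ever exceeds $2/\delta$. Combining the two resulting bounds finishes the proof.
\end{proof}

\section{Algorithms for families of states}

\subsection{An arbitrary family}

\begin{proof}[Proof of Theorem~\ref{th:main} and its extension to noise]
For $j\ge1$ let $\gamma_j=\inf\{\epsilon>0:\log N(\epsilon)\le j\}$. By compactness, some subset of $\cC$ with at most $e^j$ elements approximates $\cC$ to infidelity $\gamma_j$. Let $\pi$ be the mixture of the uniform distributions on these subsets, with weights $2^{-j}$.

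Fix $\psi\in\cC$. For each $j$ there is $\phi_j$ with $D(\phi_j,\psi)\le\gamma_j$ and $\pi(\{\phi_j\})\ge e^{-2j}$. By~\eqref{eq:loss}, $L_T(\phi_j)\le2L_T(\psi)+2T\gamma_j$. Apply Theorem~\ref{th:oracle} to each singleton $\{\phi_j\}$ with failure probability $2^{-j}\delta$. With probability at least $1-\delta$, for all $T$ and $j$,
\begin{equation}\label{eq:family}
\lambda\sum_{t\le T}\ell_t(a_t)\le2^{20}\big(2L_T(\psi)+2T\gamma_j+3j+\log(2/\delta)\big).
\end{equation}
The same bound holds in expectation without the last term. Given $\epsilon$, the choice $j=\lfloor\log N(\epsilon)\rfloor+1$ has $\gamma_j\le\epsilon$. Thus $\inf_j(2T\gamma_j+3j)\le3\Gamma_T+3$.

Take $\lambda=1$. For a noiseless source $L_T(\psi)=0$, which gives the regret bounds. The bounds on $\hat\psi_T$ follow from~\eqref{eq:estimate}.
\end{proof}

We now verify the upper bounds in the table, with $n\ge2$.

The states within infidelity $\epsilon\le1$ of a given state have Haar measure $\epsilon^{d-1}$. A packing argument therefore gives $N(\epsilon)\le(4/\epsilon)^{d-1}$ for the set of all states. Taking $\epsilon=\min\{1,d/T\}$ and using $N(1)=1$ gives $\Gamma_T=O(d\log(1+T/d))$. For product states, approximate each qubit to infidelity $1/T$. There are $2^{O(n^2)}$ stabilizer states, so for them we let $\epsilon\to0$.

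For the last two rows, recall that a subset of the unit ball of a real $k$-dimensional normed space has a $u$-net of size $(1+2/u)^k$. Operator-norm errors add under composition of isometries. A circuit has at most $n^{2s}$ layouts, and we approximate each gate to accuracy $u=1/(s\sqrt T)$. A matrix product state with open boundaries is a composition of $n$ isometries with at most $4\chi^2$ real entries each, and we take $u=1/(n\sqrt T)$. In both cases the resulting infidelity is at most $1/T$.

If the cost is disturbance itself, the dimension-free bound holds even with two outcomes. The tested vector must then be orthogonal to the guess.

\begin{corollary}\label{cor:two}
For every $\cC$, a policy using only measurements of the form $\{|b\rangle\langle b|,I-|b\rangle\langle b|\}$ achieves, for all $\psi\in\cC$ and all $T$,
\[
\EX[\Dist(T)]=O(\Gamma_T+1),\qquad \EX[D(\hat\psi_T,\psi)]=O\big(d(\Gamma_T+1)/T\big).
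\]
\end{corollary}

\begin{proof}
Use the preceding prior with $m=1$. Given $a_t$, the mean of $1-p_0$ is $\lambda D(a_t,\psi)$. Now apply~\eqref{eq:dist}, \eqref{eq:estimate} and the expectation form of~\eqref{eq:family}.
\end{proof}

\subsection{Exact posterior sampling and optimal infidelity}

Let \textbf{Algorithm 2} be Algorithm 1 with $m=d-1$ and with Bayes' rule, $d\pi_{t+1}(\phi)\propto\Tr(P\phi)\,d\pi_t(\phi)$, in the third step.

\begin{theorem}\label{th:bayes}
If $\psi$ is drawn from $\pi$, Algorithm 2 satisfies $\EX[\Reg(T)]\le2^{12}S_T(\pi)$.
\end{theorem}

\begin{proof}
Let $I_t$ be the mutual information between $\psi$ and the record of round $t$, given the earlier rounds. Given those rounds, $\psi$ has distribution $\pi_t$ and is independent of the new basis. Let $\psi'\sim\pi_t$ be a further independent draw.

For a fixed basis, denote the outcome distributions by $p_\psi,p_{\psi'}$ and their mean by $\bar p$. The vectors $\sqrt{p_\psi}$ and $\sqrt{p_{\psi'}}$ are independent and identically distributed, so $\EX H(p_\psi,p_{\psi'})\le2\EX H(p_\psi,\bar p)$. Theorem~\ref{th:key}, averaged over $\phi=\psi$, yields
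\begin{equation}\label{eq:ratio}
\EX D(a_t,\psi)\le2^{10}\EX\Delta(p_\psi,p_{\psi'})\le2^{12}\EX H(p_\psi,\bar p)\le2^{12}I_t.
\end{equation}
The chain rule and Holevo's bound give $\sum_{t\le T}I_t\le S_T(\pi)$.
\end{proof}

The next lemma serves both to remove the logarithm from the infidelity and to prove the converse. Let $g(x)=(1+x)\log(1+x)-x\log x$. This increasing concave function is the largest entropy of a nonnegative integer random variable with mean $x$.

\begin{lemma}\label{lem:boson}
If $\int D(a,\psi)\,d\pi(\psi)\le\epsilon$ for some pure state $a$, then
\[
S_n(\pi)\le(d-1)\,g\Big(\frac{n\epsilon}{d-1}\Big).
\]
\end{lemma}

\begin{proof}
Extend $a$ to a basis. The state $\int\psi^{\otimes n}d\pi$ is supported on the symmetric subspace. That subspace has an orthonormal basis labelled by the occupation numbers $n_1,\dots,n_{d-1}$ of the vectors other than $a$. The von Neumann entropy is at most the Shannon entropy of the diagonal in this basis, and hence at most $\sum_jg(\EX n_j)$. Since $\sum_j\EX n_j\le n\epsilon$, concavity gives the claim.
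\end{proof}

\begin{corollary}\label{cor:haar}
With the Haar prior, Algorithm 2 satisfies, for every pure state $\psi$ and every $n\ge0$,
\[
\EX D(a_{n+1},\psi)=O\Big(\frac{d-1}{n+d}\Big).
\]
The minimax regret over all pure states is $\Theta(d\log(1+T/d))$, uniformly in $d$ and $T$.
\end{corollary}

\begin{proof}
The policy is unitarily covariant, so $e_n:=\EX D(a_{n+1},\psi)$ does not depend on $\psi$. We may thus take $\psi$ to be Haar-random. If $W_n$ is the posterior mean of the projector $\psi$ after $n$ rounds, then $e_n=1-\EX\Tr W_n^2$. Since $W_n$ is a martingale, $e_n$ is nonincreasing.

Condition on the first $n$ rounds and apply Holevo's bound to the next $n$ copies. Then use Lemma~\ref{lem:boson} with $a$ a top eigenvector of $W_n$, whose posterior infidelity is at most $1-\Tr W_n^2$. With~\eqref{eq:ratio} and Jensen's inequality, this gives
\[
ne_{2n}\le\sum_{t=n}^{2n-1}e_t\le2^{12}\EX S_n(\pi_{n+1})\le2^{12}(d-1)\,g\Big(\frac{ne_n}{d-1}\Big).
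\]
Hence $x_n=ne_n/(d-1)$ obeys $x_{2n}\le2^{13}g(x_n)$. We have $x_1\le1$ and $g(2^{17})<16$, so $x_n\le2^{17}$ whenever $n$ is a power of two. Monotonicity gives $e_n\le\min\{1,2^{18}(d-1)/n\}$, which is the first claim.

Conversely, every estimate from $n$ copies of a Haar-random state has mean infidelity at least $(d-1)/(n+d)$~\cite[Sec.~VI]{LTT}. Summing both bounds over $0\le n<T$ proves the second claim.
\end{proof}

\section{Regret lower bounds}

For a prior $\pi$, let $\epsilon_n$ be the infimum of the mean infidelity over all measurements on $n$ copies and all resulting pure estimates. Rounding estimates to a fine net shows that measurements with finitely many outcomes give the same infimum. The sequence $\epsilon_n$ is nonincreasing. Since $a_t$ is an estimate from $t-1$ copies, the average regret of every policy is at least
\[
B_T(\pi):=\sum_{n=0}^{T-1}\epsilon_n.
\]
The state left by the $t$-th basis measurement is itself an estimate from $t$ copies. So basis measurements also have average disturbance at least $B_T(\pi)-1$.

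\subsection{Entropy bound for a sequence of estimates}

\begin{theorem}\label{th:entropy}
For every prior and every $T\ge2$,
\[
S_T(\pi)\le1+2B_T(\pi)\log\big(d\log_2(4T)\big).
\]
\end{theorem}

\begin{proof}
Split $2n$ copies into halves $A$ and $B$, and let $Y$ be the outcome of an estimation measurement on $A$. Then $S_{2n}-S_n=S(B|A)\le S(B|Y)$. Given $Y$, the state of $B$ is the posterior average of $\psi^{\otimes n}$. Apply Lemma~\ref{lem:boson} with $a$ equal to the estimate, average over $Y$, and optimize the measurement. This yields
\[
S_{2n}-S_n\le(d-1)\,g\Big(\frac{n\epsilon_n}{d-1}\Big).
\]
The lemma also gives $S_1\le(d-1)g(\epsilon_0/(d-1))$.

Let $q=\lceil\log_2T\rceil$, so that $2^{q-1}\le T-1$. For $j\ge1$ we have $2^j\epsilon_{2^j}\le2\sum_{2^{j-1}<n\le2^j}\epsilon_n$. Therefore
\[
\epsilon_0+\sum_{j=0}^{q-1}2^j\epsilon_{2^j}\le2B_T.
\]
The sequence $S_n$ is nondecreasing, because separable states have nonnegative conditional entropy. Telescoping and concavity, with $K=(d-1)(q+1)$, give
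\[
S_T\le S_{2^q}\le K\,g(2B_T/K).
\]
The tangent to $g$ at $1/K$ gives $g(x)\le x\log(1+K)+\log(1+1/K)$. Thus $S_T\le2B_T\log(1+K)+1$, and $1+K\le d\log_2(4T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We may assume $\Gamma_T>4$. For $\epsilon=\Gamma_T/(2T)$, the definition of $\Gamma_T$ gives $\log N(\epsilon)\ge\Gamma_T/2$. A maximal subset of $\cC$ with pairwise infidelities greater than $\epsilon$ has at least $N(\epsilon)$ elements. Let $\pi$ be uniform on it, and let $\sigma=\int\psi^{\otimes T}d\pi$. Then
\[
\Tr\sigma^2\le\frac1{N(\epsilon)}+e^{-T\epsilon}\le2e^{-\Gamma_T/2}.
\]
Hence $S_T(\pi)\ge-\log\Tr\sigma^2\ge\Gamma_T/2-1$. Now apply Theorem~\ref{th:entropy}.
\end{proof}

\subsection{Smooth families and two-outcome tests}

\begin{proposition}\label{prop:smooth}
Let $\cC$ be a compact smooth submanifold of the pure states, of real dimension $k\ge1$. Its minimax regret lies between $(k/64)\log T-O(1)$ and $Ck\log T+O(1)$. Only the additive terms depend on $\cC$.
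\end{proposition}

\begin{proof}
We have $N(\epsilon)=O(\epsilon^{-k/2})$, so the upper bound follows from Theorem~\ref{th:main}.

For the lower bound, parametrize a small patch by a closed ball in $\mathbb R^k$, with coordinates chosen so that
\[
\tfrac12\|\theta-\theta'\|^2\le D(\psi_\theta,\psi_{\theta'})\le2\|\theta-\theta'\|^2.
\]
The Fisher information matrix of any measurement on $n$ copies is at most $4n$ times the Fubini--Study metric, which is the quadratic part of $D$~\cite{BC}. Its trace is therefore at most $8nk$.

Choose a smooth prior density that vanishes on the boundary and has finite Fisher information $I_0$. The van Trees inequality~\cite{GL} states that $\EX\|\hat\theta-\theta\|^2\ge k^2/(I_0+I)$, where $I$ is the mean trace of the Fisher matrix. Given an estimate $a$, let $\hat\theta$ minimize $D(a,\psi_{\hat\theta})$. By~\eqref{eq:triangle}, $\|\hat\theta-\theta\|^2\le8D(a,\psi_\theta)$. Thus $\epsilon_n\ge k^2/(8I_0+64nk)$, and summing over $n$ completes the proof.
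\end{proof}

Finally, we show why the regret bound of Theorem~\ref{th:main} needs more than one failure outcome. Each many-qubit family in the table contains the computational basis, so the following gives the last column.

\begin{proposition}\label{prop:two}
If $\cC$ contains an orthonormal basis, every policy restricted to the tests $\{a_t,I-a_t\}$ has worst-case expected regret at least $\frac12\min\{T,\lfloor d/2\rfloor\}$.
\end{proposition}

\begin{proof}
Let $n=\min\{T,\lfloor d/2\rfloor\}$, and draw $\psi$ uniformly from the basis. Fix the policy's private randomness. The guesses $a_1,\dots,a_n$ made along a record consisting only of failures are then independent of $\psi$. The probability of any success in the first $n$ rounds is at most $\sum_{t\le n}\EX|\langle a_t|\psi\rangle|^2=n/d\le1/2$. The expected number of failures, which equals the expected regret, is thus at least $n/2$.
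\end{proof}

\end{document}
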